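\documentclass{svproc}
\usepackage{amsmath,amssymb,url}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\done}{\hfill\rule{2mm}{2mm}\medskip}
\numberwithin{equation}{section}

\begin{document}
\mainmatter
\title{Sharp Thresholds for Graph Constraints and Diversity in Binary Parity Check Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Thresholds for Graph Constraints and Diversity}
\institute{}
\maketitle

\begin{abstract}
Ganesan showed that binary parity check codes of length~$n$ can approach the Gilbert--Varshamov redundancy with any fixed diversity index below one, while satisfying any graph constraint of probability~$2^{-o(n)}$ in a random bipartite graph of small constant edge density~$p$. We determine how far these two conditions can be pushed at a fixed relative distance.

First we consider constraints that leave~$j=o(n)$ parity nodes free. When the number of other parity nodes exceeds the Gilbert--Varshamov value by a margin, which may be~$o(n)$, we find the exact exponent of the probability above which every such constraint can be met. At the Gilbert--Varshamov redundancy this exponent is zero for~$j=0$, is positive for~$j=1$ and grows linearly in~$j$. Thus, if diversity is not required, a suitable~$o(n)$ free nodes move the tolerable probability from~$2^{-o(n)}$ to~$2^{-o(n^2)}$, and no further. For fixed~$j$ we also find the exponent with a prescribed diversity index below~$1-p$.

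Second, we show that without constraints the largest diversity index compatible with the Gilbert--Varshamov redundancy is~$1-(1+o(1))/\sqrt n$.

\vspace{0.1in}\noindent\textbf{Key words:} Parity check codes, graph constraints, critical number, large deviations, diversity index.
\end{abstract}

\section{Introduction}\label{intro}
A random bipartite graph with~$n$ left nodes and slightly more than~$nH(\delta)$ parity nodes defines a binary code of minimum distance greater than~$\delta n$, where~$H$ is the binary entropy function. Ganesan~\cite{gan} asked what else can be demanded of the graph at this redundancy. The proof of Theorem~1 of~\cite{gan} gives the following answer, for every fixed redundancy~$\epsilon>H(\delta)$. One may prescribe any constant diversity index~$\gamma<1$, by taking the edge probability to be a small constant, together with any constraint of probability~$2^{-o(n)}$.

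The two subsections below describe the limits that we obtain for the constraint and for the diversity.

\subsection*{Constraints with Free Parity Nodes}
A constraint often concerns only some of the parity nodes, as does the example in~\cite{gan}. It turns out that the number~$j$ of nodes that it leaves free governs how improbable it may be. In Theorem~\ref{thm1} we find the exact exponent of the threshold for~$j=o(n)$ and constant edge probability~$p\leq\frac12$, under a mild lower bound on the number of parity nodes. At the Gilbert--Varshamov redundancy and without diversity, each of a large number of free nodes lowers the threshold by a factor of about~$2^{\mu n}$, where
\[
\mu=\min\Big\{H(\delta)\log\frac1{1-p},\;H(\delta)-2\delta\Big\}.
\]

The underlying random variable is the least number of additional checks that remove all codewords of low weight. This is the critical number of that set of words, in the sense of Crapo and Rota~\cite{cr}. The smallest set with critical number~$k$ consists of the nonzero vectors of a $k$-dimensional space~\cite{bb}. We show that, in the exponent, such a space is also the most probable obstruction. The main tool is a merging inequality, which we derive from the correlation inequalities for ferromagnets~\cite{gri,gin}.

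The case of no free nodes concerns only the minimum distance, whose law for~$p=\frac12$ is studied in~\cite{hao}. Closest to our problem is the work of Saglam~\cite{sag}, who gains a factor of order~$n$ over the Gilbert--Varshamov bound by adding \emph{one} check to a uniformly random code whose low weight words contain no odd circuit. Our exponent for~$j=1$ and~$p=\frac12$ at the Gilbert--Varshamov redundancy appears in his third moment estimate. Linial and Mosheiff~\cite{lm} count linearly dependent tuples of low weight words in order to compute moments of the weight distribution, and~\cite{mrrsw} finds the rate at which a fixed configuration appears in a random linear code. To our knowledge, the tail of the critical number had not been determined for~$j\geq2$, even when~$p=\frac12$.

\subsection*{The Largest Diversity Index}
The construction in~\cite{gan} has a constant diversity index. Sparse parity check matrices have little overlap between rows and also approach the Gilbert--Varshamov bound~\cite{gal}, but a diversity index close to one requires rows that are both nearly disjoint and long. The finite plane codes of~\cite{klf} have diversity index about~$1-1/\sqrt n$, and their minimum distance is only of order~$\sqrt n$. In Theorem~\ref{thm2} we obtain diversity index~$1-(1+o(1))/\sqrt n$ with Gilbert--Varshamov parameters, and we show that no code of linear distance does better. When~$n$ is the square of a prime power, our bounds on~$1/(1-\gamma)$ differ by~$O(\log n)$.

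Section~\ref{sec2} contains the statement and proof of the threshold for constraints, and Section~\ref{sec3} those of the threshold for diversity.

\section{Constraints with Free Parity Nodes}\label{sec2}
Logarithms are to the base two, and~$\wt$ denotes Hamming weight. Let~$G$ be a bipartite graph with left nodes~$1,\ldots,n$, and let~${\cal R}_x$ be the set of neighbours of the right (parity) node~$x$. The code of~$G$ is
\[
{\cal C}(G)=\Big\{\mathbf c\in\F_2^n:\ \sum_{i\in{\cal R}_x}c_i=0\text{ for every parity node }x\Big\}.
\]
Its redundancy is at most the number of parity nodes divided by~$n$. Following~\cite{gan}, we say that~$G$ has \emph{diversity index at least}~$\gamma$ if
\begin{equation}\label{div}
\#({\cal R}_x\cap{\cal R}_y)\leq(1-\gamma)\,\#{\cal R}_x\quad\text{for all }x\neq y.
\end{equation}
Fix~$0<\delta<\frac12$. A word is \emph{light} if it is nonzero and has weight at most~$\delta n$. A graph is \emph{good} if its code has no light word.

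Consider graphs with~$m+j$ parity nodes, each edge being present independently with probability~$p$. A \emph{constraint} is a set of such graphs. It is \emph{$j$-free} if membership depends only on the edges at the first~$m$ parity nodes, so that $0$-free constraints are the general constraints of~\cite{gan}. We define:
\begin{itemize}
\item $\Pi$, the largest probability of a $j$-free constraint containing no good graph;
\item $\Pi_\gamma$, the largest probability of a $j$-free constraint containing no good graph of diversity index at least~$\gamma$.
\end{itemize}
Every $j$-free constraint of probability greater than~$\Pi$ is therefore satisfied by a good graph, and no smaller number has this property. The same holds for~$\Pi_\gamma$ when diversity is required.

Let~$\nu_{b,\delta}$ be the law of a vector in~$\F_2^b$ that is chosen uniformly with probability~$2\delta$ and is set to zero otherwise. Its entropy~$h_b$ satisfies~$h_0=0$ and
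\[
h_b=H(\sigma_b)+\sigma_b\log(2^b-1),\qquad\sigma_b:=2\delta(1-2^{-b}),\qquad b\geq1.
\]
In particular~$h_1=H(\delta)$. Conditioning on which of the two alternatives is used gives
\begin{equation}\label{hb}
2\delta b\leq h_b\leq2\delta b+1.
\end{equation}
Put~$\lambda:=\log\frac1{1-p}$ and
\begin{equation}\label{Ek}
E_k:=\min_{0\leq b\leq k}\big\{(k-b)\epsilon\lambda+b\epsilon-h_b\big\}.
\end{equation}
Finally, with~$D(u\|p):=u\log\frac up+(1-u)\log\frac{1-u}{1-p}$, put
\[
I:=-\log\big(1-p+p\,2^{-D(1-\gamma\|p)}\big).
\]

\begin{theorem}\label{thm1}
Fix~$0<\delta<\frac12$, $0<p\leq\frac12$ and~$H(\delta)\leq\epsilon<1$. Let~$m=m(n)$ and~$j=j(n)\geq0$ be integers, write~$k=j+1$, and suppose that
\begin{equation}\label{hyp}
\frac mn\longrightarrow\epsilon,\qquad\frac kn\longrightarrow0,\qquad\frac{m-nH(\delta)}{\sqrt{kn\log(n/k)}}\longrightarrow+\infty.
\end{equation}
Then
\begin{equation}\label{main1}
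\log\frac1\Pi=nE_k+o(kn).
\end{equation}
If in addition~$j$ and~$0<\gamma<1-p$ are constants, then
\begin{equation}\label{main2}
\log\frac1{\Pi_\gamma}=n\min\{E_k,I\}+o(n).
\end{equation}
\end{theorem}

The last condition in~(\ref{hyp}) is automatic if~$\epsilon>H(\delta)$. For every~$k=o(n)$ it can also be met with~$m=nH(\delta)+o(n)$.

\medskip\noindent\emph{\underline{Remark 1}}: We have~$E_1=\min\{\epsilon\lambda,\epsilon-H(\delta)\}$. Without free nodes, the probability~$2^{-o(n)}$ in~\cite{gan} therefore cannot be replaced by~$2^{-cn}$ with~$c>0$ independent of~$\epsilon$. One free node changes this. At~$\epsilon=H(\delta)$,
\[
E_2=\min\{\lambda H(\delta),\,2H(\delta)-h_2\}>0,
\]
because the two coordinates of~$\nu_{2,\delta}$ are dependent. For example, $\delta=0.11$ and~$p=\frac14$ give~$E_2\approx0.092$. Since~$I>0$, the exponent in~(\ref{main2}) is then positive as well.

\medskip\noindent\emph{\underline{Remark 2}}: Let~$\mu:=\min\{\epsilon\lambda,\epsilon-2\delta\}$, which is positive since~$H(\delta)>2\delta$. By~(\ref{hb}) we have~$k\mu-1\leq E_k\leq k\mu$. Suppose that~$f(n)/n\to\infty$ and~$f(n)=o(n^2)$, and that diversity is not required. Under~(\ref{hyp}), the number of free nodes that is necessary and sufficient for all constraints of probability at least~$2^{-f(n)}$ is
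\[
(1+o(1))\frac{f(n)}{\mu n}.
\]
This costs only~$o(1)$ in redundancy. For instance, one may prescribe~$o(n^2)$ edges and non-edges at the first~$m$ nodes, whereas the hypothesis of~\cite{gan} allows~$o(n)$. For no constant~$c>0$ do~$o(n)$ free nodes suffice for all constraints of probability~$2^{-cn^2}$.

\medskip\noindent\emph{\underline{Remark 3}}: The term in~(\ref{Ek}) is the cost of~$k-b$ isolated left nodes together with a $b$-dimensional subcode supported on~$\sigma_bn$ coordinates. The latter cost is the usual first moment exponent for the generalized Hamming weights of~\cite{wei}. The main content of the theorem is that nothing is cheaper. Simply spending one check for each independent light codeword gives the exponent~$kE_1$, which vanishes at~$\epsilon=H(\delta)$.

\subsection*{Three Lemmas}
Let~$f_1,\ldots,f_N$ be a list of linear forms on~$\F_2^s$, with repetitions allowed. We regard their values as the integers~$0$ and~$1$. For a subspace~$A\subseteq\F_2^s$ and~$\mathbf x\in(0,1]^N$, define
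\[
Z_A(\mathbf x):=\sum_{z\in A}\prod_{i=1}^Nx_i^{f_i(z)-\delta},\qquad\Phi(A):=\inf_{\mathbf x}\log Z_A(\mathbf x).
\]
A tuple~$(z_1,\ldots,z_n)\in A^n$ with~$\sum_lf_i(z_l)\leq\delta n$ for all~$i$ contributes at least one to the expansion of~$Z_A(\mathbf x)^n$. Hence
\begin{equation}\label{cher}
\#\Big\{(z_1,\ldots,z_n)\in A^n:\ \sum_lf_i(z_l)\leq\delta n\text{ for all }i\Big\}\leq2^{n\Phi(A)}.
\end{equation}
The first lemma says that merging two forms loses no more than the entropy of one light word.

\begin{lemma}\label{merge}
If~$A'=\{z\in A:f_1(z)=f_2(z)\}$, then~$\Phi(A)\leq\Phi(A')+H(\delta)$.
\end{lemma}

\noindent\emph{Proof}: Fix~$\mathbf x$ and let~$\varphi(z):=\prod_{i\geq3}x_i^{f_i(z)}$. Let~$F_{ab}$ be the sum of~$\varphi$ over the points of~$A$ with~$(f_1,f_2)=(a,b)$, so that~$F_{00}\geq1$. We claim that
\begin{equation}\label{gks}
\max\{F_{10},F_{01},F_{11}\}\leq F_{00},\qquad F_{10}F_{01}\leq F_{00}F_{11}.
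\end{equation}
These are instances of Griffiths' inequalities, and we recall the argument of Ginibre~\cite{gin}. Write~$\chi_i=(-1)^{f_i}$. Since~$x_i^{f_i}=\frac{1+x_i}2+\frac{1-x_i}2\chi_i$, the function~$\varphi$ is a nonnegative combination of characters. Its sum over a coset of a subspace is therefore at most its sum over the subspace, which is the first inequality. For the second,
\begin{align*}
8(F_{00}F_{11}-F_{10}F_{01})&=\sum_{z,z'\in A}\varphi(z)\varphi(z')\prod_{i=1}^2\big(\chi_i(z)-\chi_i(z')\big)\\
&=\sum_{y\in A}\prod_{i=1}^2\big(1-\chi_i(y)\big)\sum_{z\in A}\varphi(z)\varphi(z+y)\chi_1(z)\chi_2(z).
\end{align*}
In~$\varphi(z)\varphi(z+y)$ the $i$th factor is~$x_i$ if~$f_i(y)=1$ and~$(x_i^2)^{f_i(z)}$ otherwise. As a function of~$z$, this product is again a nonnegative combination of characters. Each inner sum is thus nonnegative, and~(\ref{gks}) follows.

Let~$(\alpha,\beta,\omega):=(F_{10},F_{01},F_{11})/F_{00}$. By~(\ref{gks}) we may increase~$\alpha$ and~$\beta$ within~$[0,1]$ until~$\alpha\beta=\omega$. Put~$u:=x_1x_2$ and~$\theta:=\delta/(1-\delta)$. We look for~$y_1,y_2\in(0,1]$ with
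\begin{equation}\label{want}
y_1y_2=u\theta,\qquad y_1\alpha+y_2\beta\leq\theta+u\omega.
\end{equation}
If~$\beta=0$ take~$(y_1,y_2)=(\theta,u)$, and if~$\alpha=0$ take~$(u,\theta)$. Otherwise let~$y_1$ run over~$[u\theta,1]$, with~$y_2=u\theta/y_1$. The number~$c=y_1\alpha$ starts at a value at most~$\theta$ and ends at~$\alpha\geq u\omega$. So for some~$y_1$ it lies in the closed interval with endpoints~$\theta$ and~$u\omega$. Then~$(c-\theta)(c-u\omega)\leq0$, that is, $c+u\theta\omega/c\leq\theta+u\omega$. This is~(\ref{want}).

By~(\ref{want}) we have~$1+y_1\alpha+y_2\beta+y_1y_2\omega\leq(1+\theta)(1+u\omega)$, and so
\[
Z_A(y_1,y_2,x_3,\ldots,x_N)\leq\theta^{-\delta}(1+\theta)Z_{A'}(\mathbf x)=2^{H(\delta)}Z_{A'}(\mathbf x).
\]
Taking the infimum over~$\mathbf x$ completes the proof.\done

The \emph{critical number} of a set~$M$ of nonzero vectors is the least number of linear functionals whose common kernel is disjoint from~$M$. For a subspace~$W\subseteq\F_2^n$, let~$\kappa(W)$ be the critical number of its set of light words. We call~$W$ \emph{lightly spanned} if these words span it.

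\begin{lemma}\label{count}
For every~$\eta>0$ there is a constant~$C$ with the following property. For all~$0\leq b\leq s\leq n$, the number of lightly spanned subspaces~$W\subseteq\F_2^n$ with~$\dim W=s$ and~$\kappa(W)\geq b$ is at most
\[
2^{\,n(h_b+(s-b)H(\delta)+\eta b)+Cs^2}.
\]
\end{lemma}

\noindent\emph{Proof}: We first find a list~${\cal L}_b$ of~$O_\eta(b)$ nonzero forms on~$\F_2^b$ for which
\begin{equation}\label{Lb}
\Phi(\F_2^b)\leq h_b+\eta b.
\end{equation}
For~$b=0$ the list is empty. For~$1\leq b<2/\eta$, take all nonzero forms with a common weight~$x$, and put~$y=x^{2^{b-1}}$. Then~$Z=y^{-\sigma_b}(1+(2^b-1)y)$, which equals~$2^{h_b}$ at~$y=\sigma_b/((1-\sigma_b)(2^b-1))\leq1$.

For~$b\geq2/\eta$, the Gilbert--Varshamov bound gives a linear code of dimension~$b$ and length~$N=O_\eta(b)$, with minimum distance at least~$N/(2+\eta)$ and with no identically zero coordinate. Take its coordinate forms, each with weight~$2^{-(2+\eta)b/N}$. Then~$Z\leq2^{(2+\eta)\delta b}(1+2^b2^{-b})$, and~(\ref{Lb}) follows from~(\ref{hb}).

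Now let~$W$ be as in the lemma, with a generator matrix whose columns are~$z_1,\ldots,z_n\in\F_2^s$. The map~$f\mapsto(f(z_1),\ldots,f(z_n))$ identifies the linear forms on~$\F_2^s$ with~$W$. Let~$M$ be the set of forms that correspond to light words.

Start with~$A=\F_2^s$. Suppose there are~$f,f'\in M$ such that~$(f+f')|_A$ is neither zero nor the restriction of a member of~$M$. Then replace~$A$ by its hyperplane~$\{f=f'\}$, and repeat. A form vanishes on this hyperplane only if its restriction to~$A$ is zero or~$(f+f')|_A$. Hence no member of~$M$ ever vanishes on the current space.

The process stops after~$s-r$ steps at a space~$A^*$ of some dimension~$r$. The restrictions of~$M$ to~$A^*$, together with zero, are closed under addition and span the dual of~$A^*$. So every nonzero form on~$A^*$ is such a restriction. Moreover, the evaluations at a basis of~$A^*$ are~$r$ functionals whose common kernel misses~$M$. Thus~$r\geq\kappa(W)\geq b$.

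Identify~$A^*$ with~$\F_2^b\times\F_2^{r-b}$, and form the list of the following members of~$M$:
\begin{itemize}
\item the two forms used in each of the~$s-r$ steps;
\item forms that restrict to the list~${\cal L}_b$ in the first~$b$ coordinates of~$A^*$;
\item forms that restrict to the last~$r-b$ coordinates of~$A^*$.
\end{itemize}
Give weight~$1$ to the first group and weight~$\delta/(1-\delta)$ to the third. The sum~$Z_{A^*}$ then factorizes, and~(\ref{Lb}) gives~$\Phi(A^*)\leq h_b+\eta b+(r-b)H(\delta)$. Applying Lemma~\ref{merge} once for each step, we obtain
\begin{equation}\label{list}
\Phi(\F_2^s)\leq h_b+\eta b+(s-b)H(\delta).
\end{equation}
The list has length~$O_\eta(s)$, so there are at most~$2^{Cs^2}$ possibilities for it. For each list satisfying~(\ref{list}), the number of possible generator matrices is bounded by~(\ref{cher}). This proves the lemma.\done

The last lemma deals with the bias of the edges. From now on~${\cal C}$ is the code defined by the first~$m$ random parity nodes, and~$\rho:=1-2p$, with the convention~$0^0=1$. For a subspace~$V$ and a set~$S$ of coordinates, $V_S$ is the space of words of~$V$ supported in~$S$. An \emph{information set} of~$V$ is a set~$J$ of coordinates such that restriction maps~$V$ bijectively onto~$\F_2^J$.

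\begin{lemma}\label{prob}
Let~$L\geq1$ be an integer and let~$V\subseteq\F_2^n$ be a subspace of dimension~$t$. There is a set~$S$ of coordinates such that, with~$a=\dim V_S$,
\[
\#S\leq La\qquad\text{and}\qquad\PP(V\subseteq{\cal C})\leq(1-p)^{am}\Big(\frac{1+\rho^L}2\Big)^{(t-a)m}.
\]
\end{lemma}

\noindent\emph{Proof}: Choose~$S$ to maximize~$L\dim V_S-\#S$. Comparison with the empty set gives~$\#S\leq La$. Let~$W$ be the image of~$V$ under the map that sets the coordinates in~$S$ to zero, and let~$s=\dim W=t-a$. For every~$Y\subseteq S^c$, maximality gives
\[
L\dim W_Y=L(\dim V_{S\cup Y}-a)\leq\#Y.
\]
Edmonds' theorem~\cite{edm} states that a matroid on a set~$X$ with rank function~$\mathrm{rk}$ has~$L$ disjoint bases if and only if~$\#Y\geq L(\mathrm{rk}(X)-\mathrm{rk}(X\setminus Y))$ for all~$Y\subseteq X$. In the column matroid of~$W$ on~$X=S^c$, this difference of ranks is~$\dim W_Y$. So~$W$ has disjoint information sets~$J_1,\ldots,J_L$. By H\"older's inequality,
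\begin{equation}\label{hold}
\sum_{\mathbf v\in W}\rho^{\wt(\mathbf v)}\leq\prod_{i=1}^L\Big(\sum_{\mathbf v\in W}\rho^{L\,\wt(\mathbf v|_{J_i})}\Big)^{1/L}=(1+\rho^L)^s.
\end{equation}

Consider one random check and expose its entries in~$S$. It annihilates~$V_S$ with probability at most~$(1-p)^a$, since its entries on an information set of~$V_S$ are then forced by the others. If it does so, it annihilates~$V$ exactly when its remaining entries induce a certain functional~$\zeta$ on~$W$. By Fourier inversion this has probability
\begin{equation}\label{four}
2^{-s}\sum_{\mathbf v\in W}(-1)^{\zeta(\mathbf v)}\rho^{\wt(\mathbf v)}.
\end{equation}
The lemma follows from~(\ref{hold}) and the independence of the~$m$ checks.\done

\subsection*{Proof of Theorem~\ref{thm1}}
The graph on the first~$m$ parity nodes extends to a good graph with~$j$ more nodes exactly when~$\kappa({\cal C})\leq j$. Hence
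\[
\Pi=\PP(\kappa({\cal C})\geq k).
\]
There are four steps. We first estimate the probability that~${\cal C}$ has a lightly spanned subcode of given dimension and critical number. We then bound~$\Pi$ from above and from below, and finally we add diversity. Throughout, $0<\eta<\frac12$ is an arbitrary constant, $C$ is given by Lemma~\ref{count}, and~$g:=m-nH(\delta)$. We write~$U$ for the span of the light words of~${\cal C}$. Note that~$\lambda\leq1$, that~$E_k\leq k$, and that~$0<g\leq m\leq n$ for large~$n$.

\medskip\noindent\emph{\underline{Step 1 (A first moment estimate)}}: For~$0\leq l\leq t$, let~$P_{t,l}$ be the probability that~${\cal C}$ contains a lightly spanned subspace~$V$ with~$\dim V=t$ and~$\kappa(V)\geq l$. Let~$L$ be the least positive integer with~$\rho^L\leq k/n$, so that~$L=O(\log(n/k))$. Put
\[
\xi(t):=1+L\log(n+1)+(L+C)t+2k.
\]
We show that
\begin{equation}\label{Ptl}
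\log P_{t,l}\leq-nE_l-(t-l)\lambda g+l\big(\eta n+|m-\epsilon n|\big)+t\xi(t).
\end{equation}

To each such~$V$ assign~$S$, $a$, $W$ and~$s=t-a$ as in the proof of Lemma~\ref{prob}. The projection~$V\to W$ sends light words to light words or to zero, so~$W$ is lightly spanned. Its kernel has dimension~$a$, so~$\kappa(V)\leq a+\kappa(W)$. Thus
\[
s\geq\kappa(W)\geq b:=\max\{l-a,0\}.
\]
For a given~$a$ there are at most~$(n+1)^{Lt}$ choices of~$S$, and Lemma~\ref{count} bounds the number of choices of~$W$. The space~$V$ is then determined by the entries in~$S$ of a basis of~$V_S$ and of lifts of a fixed basis of~$W$. This leaves at most~$2^{Lt^2}$ choices.

We multiply by the probability in Lemma~\ref{prob} and sum over the at most~$t+1\leq2^t$ values of~$a$. Since~$m\log(1+\rho^L)\leq2k$, we get
\[
\log P_{t,l}\leq t\xi(t)+\eta ln-\min_a\big\{m\lambda a+mb-nh_b+(s-b)g\big\}.
\]
The numbers~$a-(l-b)$ and~$s-b$ are nonnegative and have sum~$t-l$. Also~$\min\{m\lambda,g\}\geq\lambda g$. The expression in braces is therefore at least
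\[
m\lambda(l-b)+mb-nh_b+(t-l)\lambda g\geq nE_l-l\,|m-\epsilon n|+(t-l)\lambda g,
\]
which proves~(\ref{Ptl}).

\medskip\noindent\emph{\underline{Step 2 (Upper bound on $\Pi$)}}: Let~$T:=\lceil4kn/(\lambda g)\rceil=O(kn/g)$. By~(\ref{hyp}) we have~$T=o(n)$ and
\[
\xi(T)=O\Big(\log^2n+\frac{kn\log(n/k)}g+k\Big)=o(g).
\]
Hence~$T\xi(T)=o(kn)$. If~$\dim U\geq T$, then~${\cal C}$ contains~$T$ independent light words. So~(\ref{Ptl}) with~$l=0$ gives, for large~$n$,
\begin{equation}\label{dimU}
\PP(\dim U\geq T)\leq P_{T,0}\leq2^{-3kn}.
\end{equation}
Since~$\kappa({\cal C})=\kappa(U)\leq\dim U$, we conclude from~(\ref{Ptl}) that
\begin{equation}\label{up}
\Pi\leq2^{-3kn}+\sum_{k\leq t<T}P_{t,k}\leq2^{-nE_k+\eta kn+o(kn)}.
\end{equation}

\medskip\noindent\emph{\underline{Step 3 (Lower bound on $\Pi$)}}: Let~$b$ attain the minimum in~(\ref{Ek}), and put~$a=k-b$ and~$\delta'=(1-\eta)\delta$. Let~${\cal M}$ be the set of binary~$b\times(n-a)$ matrices in which every nontrivial combination of rows has weight in~$[1,\delta n-a]$.

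Draw a matrix with independent columns of law~$\nu_{b,\delta'}$. The weight of each nontrivial combination of rows is binomial with parameters~$n-a$ and~$\delta'$. There are~$2^{o(n)}$ combinations, so by Hoeffding's inequality the matrix lies in~${\cal M}$ with probability~$1-o(1)$. Its entropy is consequently at most~$1+\log\#{\cal M}+o(kn)$. On the other hand, $\nu_{b,\delta'}$ is a mixture of~$\nu_{b,\delta}$, with weight~$1-\eta$, and a point mass. By concavity the entropy of the matrix is at least~$(n-a)(1-\eta)h_b$. As~$h_b\leq k$, we obtain
\[
\log\#{\cal M}\geq nh_b-\eta kn-o(kn).
\]

The matrices in~${\cal M}$ have rank~$b$, and at most~$2^{b^2}$ of them share a row space. Place each row space on the last~$n-a$ coordinates and add the first~$a$ unit vectors. This gives a family of $k$-dimensional spaces all of whose nonzero words are light. By~(\ref{four}) with~$\zeta=0$, each lies in~${\cal C}$ with probability at least~$(1-p)^{am}2^{-bm}$. The number~$X$ of these spaces that lie in~${\cal C}$ therefore satisfies
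\[
\mathbb EX\geq2^{-nE_k-\eta kn-o(kn)}.
\]
If~$X>0$ then~$\kappa({\cal C})\geq k$. All the spaces counted by~$X$ lie in~$U$, so~$X\leq2^{k\dim U}$. By~(\ref{dimU}),
\[
\mathbb EX\leq2^{kT}\,\Pi+2^{kn}\,2^{-3kn}.
\]
The last term is~$o(\mathbb EX)$ and~$kT=o(kn)$. Thus~$\Pi\geq2^{-nE_k-\eta kn-o(kn)}$. Since~$\eta$ is arbitrary, this and~(\ref{up}) prove~(\ref{main1}).

\medskip\noindent\emph{\underline{Step 4 (Adding diversity)}}: Now~$j$ and~$\gamma<1-p$ are constants. The number~$\Pi_\gamma$ is the probability that the graph on the first~$m$ parity nodes has no good extension of diversity index at least~$\gamma$. Write~$D=D(1-\gamma\|p)>0$.

Fix~$x\neq y$. Given~$\#{\cal R}_x=v\geq1$, the standard binomial tail estimates show that~(\ref{div}) fails for~$(x,y)$ with probability between~$2^{-Dv-O(\log n)}$ and~$2^{-Dv}$. The mean of~$2^{-D\#{\cal R}_x}$ is~$2^{-nI}$. The term~$v=0$ contributes~$2^{-n\lambda}$ to this mean, which is negligible as~$I<\lambda$. So the pair fails with probability~$2^{-nI+o(n)}$. Together with~$\Pi_\gamma\geq\Pi$, this gives the required lower bound on~$\Pi_\gamma$.

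For the upper bound, note that~$I<\lambda=D(0\|p)$ and~$I<D$. Choose~$0<\tau<\min\{p,1-\gamma-p\}$ so small that~$D(\tau\|p)\geq I$ and~$D(1-\gamma-\tau\|p)\geq I$. By~(\ref{main1}), (\ref{dimU}), the Chernoff bound and a union bound, the following all hold outside an event of probability~$2^{-n\min\{E_k,I\}+o(n)}$:
\begin{itemize}
\item $\kappa({\cal C})\leq j$ and~$\dim U<T$;
\item the first~$m$ parity nodes satisfy~(\ref{div});
\item each of them has degree between~$\tau n$ and~$(1-\gamma-\tau)n$.
\end{itemize}

It remains to extend such a graph. Choose the~$j$ new neighbourhoods at random with density~$p$. By Hoeffding's inequality there is a choice such that, uniformly over old nodes~$x$ and distinct new nodes~$y,y'$,
\begin{gather*}
\#{\cal R}_y=pn+o(n),\qquad\#({\cal R}_y\cap{\cal R}_{y'})=p^2n+o(n),\\
\#({\cal R}_x\cap{\cal R}_y)=p\,\#{\cal R}_x+o(n).
\end{gather*}
Alter the new checks on an information set of~$U$ so that they induce on~$U$ functionals whose common kernel contains no light word. The resulting graph is good. Fewer than~$T=o(n)$ entries of each new check have changed, so the three estimates still hold. Every ratio~$\#({\cal R}_u\cap{\cal R}_v)/\#{\cal R}_u$ with~$u\neq v$ that involves a new node is then at most~$\max\{p,1-\gamma-\tau\}+o(1)<1-\gamma$. This proves~(\ref{main2}).\done

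\section{The Largest Diversity Index}\label{sec3}
We now drop the constraint and let the diversity index depend on~$n$. It is convenient to write~$\gamma=1-1/w$, so that~(\ref{div}) reads~$\#({\cal R}_x\cap{\cal R}_y)\leq\#{\cal R}_x/w$.

\begin{theorem}\label{thm2}
\emph{(a)} Fix~$0<\delta<\frac12$. For all large~$n$ there is a graph with~$n$ left nodes and~$nH(\delta)+o(n)$ parity nodes whose code has minimum distance greater than~$\delta n$ and whose diversity index is at least~$1-1/w$, where~$w=(1-o(1))\sqrt n$. If~$n$ is the square of a prime power, one can take~$w=\sqrt n-O(\log n)$.

\noindent\emph{(b)} Suppose that a graph with~$n$ left nodes and any number of parity nodes has diversity index at least~$1-1/w$, where~$w>\sqrt n$. If its code is nonzero, then its minimum distance~$d$ satisfies
\[
d\leq2+\frac n{w-\sqrt n}.
\]
\end{theorem}

\noindent\emph{\underline{Remark 4}}: By~(b), distance greater than~$\delta n$ forces~$w\leq\sqrt n+1/\delta+o(1)$ for a nonzero code, whatever the redundancy. The transition is abrupt. For a constant~$\eta>0$, the value~$w=(1-\eta)\sqrt n$ allows Gilbert--Varshamov parameters, while~$w=(1+\eta)\sqrt n$ forces~$d\leq2+\sqrt n/\eta$.

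\subsection*{Proof of Theorem~\ref{thm2}}
For~(a) we delete a few random points from each line in a family of lines of an affine plane. Random subgraphs of incidence graphs are also used in~\cite{bog}, to construct small set expanders. For~(b) we combine Johnson's double counting~\cite{joh} with the Singleton bound.

\medskip\noindent\emph{Proof of~(a)}: First let~$n=q^2$ with~$q$ a prime power, and fix~$H(\delta)<\epsilon<1$. The left nodes are the points of~$\F_q^2$. The parity nodes are the~$rq$ lines in~$r=\lceil\epsilon q\rceil$ parallel classes. Join each line to its points, and then delete each edge independently with probability
\[
\tau:=\frac{K\ln n}q,\qquad K:=\frac{12}{H(\delta)}.
\]
By the Chernoff bound, a given line loses more than~$2K\ln n$ points with probability at most~$n^{-K/3}\leq n^{-4}$. So with probability~$1-o(1)$ all parity nodes have degree at least~$w:=q-2K\ln n$. Two lines share at most one point, so the diversity index is then at least~$1-1/w$.

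Consider a word whose support has~$v\geq1$ points, of which~$v_\ell$ lie on the line~$\ell$. Whether it satisfies the check~$\ell$ is decided by the parity of the number of deletions among these~$v_\ell$ points. It therefore satisfies the check with probability at most~$\frac12(1+(1-2\tau)^{v_\ell})\leq2^{-\psi(\tau v_\ell)}$, where
\[
\psi(y):=1-\log(1+e^{-2y}).
\]
The function~$\psi$ is concave and increases from~$\psi(0)=0$ to~$1$. As~$\psi(1)>\frac12$, we have~$\psi(y)\geq y/2$ on~$[0,1]$. The word is a codeword with probability at most~$2^{-\Psi}$, where~$\Psi$ is the sum of~$\psi(\tau v_\ell)$ over the chosen lines.

Over all~$q^2+q$ lines of the plane, $\sum v_\ell=(q+1)v$ and~$\sum v_\ell(v_\ell-1)=v(v-1)$. Hence
\begin{equation}\label{var}
\sum_\ell\Big(v_\ell-\frac vq\Big)^2=qv-\frac{v^2}q\leq qv.
\end{equation}

\emph{Case I ($v\leq q/(2\tau)$):} A line with~$v_\ell>1/\tau$ has~$v_\ell\geq2v/q$, and so~$(v_\ell-v/q)^2\geq v_\ell/(4\tau)$. By~(\ref{var}), the sum of~$v_\ell$ over such lines is at most~$4\tau qv$. The sum over all chosen lines is~$rv$. For large~$n$ it follows that
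\[
\Psi\geq\frac\tau2(r-4\tau q)v\geq\frac{K\epsilon}4\,v\ln n\geq2v\log n.
\]
The expected number of codewords in this case is at most~$\sum_{v\geq1}n^vn^{-2v}=o(1)$.

\emph{Case II ($q/(2\tau)<v\leq\delta n$):} By~(\ref{var}), at most~$4q^3/v\leq8\tau n=o(n)$ lines have~$v_\ell<v/(2q)$. Thus, uniformly in~$v$,
\[
\Psi\geq(\epsilon-o(1))\,n\,\psi\Big(\frac{\tau v}{2q}\Big),\qquad\text{where}\quad\frac{\tau v}{2q}=\frac{Kv\ln n}{2n}>\frac14.
\]
There are~$2^{o(n)}$ words with~$v\leq n/\sqrt{\ln n}$, and for them~$\Psi\geq(\epsilon/8-o(1))n$. The remaining words number at most~$2^{nH(\delta)}$. For them the argument of~$\psi$ tends to infinity, so~$\Psi\geq(\epsilon-o(1))n$. The expected number of codewords in this case is again~$o(1)$.

The required graph therefore exists with~$\epsilon n+o(n)$ parity nodes. Since~$K$ does not depend on~$\epsilon$, we may let~$\epsilon$ decrease to~$H(\delta)$ sufficiently slowly. This proves~(a) for~$n=q^2$.

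For general~$n$, let~$q$ be the largest prime not exceeding~$\sqrt n$, so that~$q^2=(1-o(1))n$. Use the construction above with a constant~$\delta'\in(\delta,\frac12)$ in place of~$\delta$. Give each of the other~$n-q^2$ left nodes its own parity node of degree one. These nodes preserve~(\ref{div}) and force the new coordinates to be zero. For large~$n$ the distance exceeds~$\delta'q^2\geq\delta n$. Letting~$\delta'$ decrease to~$\delta$ sufficiently slowly completes the proof.\done

\noindent\emph{Proof of~(b)}: A parity node of degree less than~$w$ shares no neighbour with any other parity node. If such a node has two neighbours, they support a codeword and~$d\leq2$. Otherwise every such node is either isolated or forces to zero one coordinate that occurs in no other check. Delete these nodes and coordinates. The minimum distance is unchanged, and the remaining~$m'$ parity nodes have degree at least~$w$. The code is nonzero, so the Singleton bound gives~$d\leq m'+1$.

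We may assume that~$m'\geq1$. Let~$N\geq m'w$ be the number of remaining edges. The Cauchy--Schwarz inequality, applied to the left degrees, gives
\[
\frac{N^2}n\leq\sum_{x,y}\#({\cal R}_x\cap{\cal R}_y)\leq N\Big(1+\frac{m'}w\Big).
\]
Hence~$m'w\leq n(1+m'/w)$, and so
\[
m'\leq\frac{nw}{w^2-n}\leq\frac n{w-\sqrt n}.
\]
This proves~(b).\done

\end{document}
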